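# Constant rank and error estimation in nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The residual of the KKT conditions, minimized over the multipliers, is a natural estimate for the distance to a local minimizer. We determine when the two estimates of this kind proposed by Hager and Mico-Umutesi bound the error. We assume that the objective is $C^3$, the equality constraints are real analytic, and no nonnegative variable vanishes identically on the feasible set near the minimizer. The nonsmooth estimate then bounds the error, up to a constant, if and only if the equality constraints have constant rank, a Mangasarian–Fromovitz direction exists, and second-order sufficiency holds for every multiplier. The convex estimate requires, in addition, a strictly complementary multiplier. An estimate that fails is, along some sequence, at most a constant times the square of the error. We also construct a first-derivative estimate that has the exact order of the error whenever one multiplier satisfies second-order sufficiency, with no constraint qualification. It needs no parameter for analytic data, and a bound on one multiplier for $C^2$ data.

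**Keywords** Error bounds · KKT conditions · Constant rank · Isolated calmness · Critical multipliers · Degenerate nonlinear programming

## 1 Introduction

The accuracy of an approximate solution to a constrained optimization problem is usually judged by the residual in the first-order optimality conditions. This residual involves Lagrange multipliers. When none are available, it is natural to take the multipliers that make the residual smallest. In this paper, we ask exactly when the resulting number bounds the error.

Let $x^*$ be a local minimizer of

$$\min\{f(x): h(x)=0,\ x\ge 0\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are at least $C^2$ near $x^*$. Define

$$\mathcal L(x,\lambda,\mu)=f(x)+\lambda^{\mathsf T}h(x)-\mu^{\mathsf T}x,\qquad J=\nabla h(x^*),\qquad \mathcal A=\{i:x_i^*=0\}.$$

Let $\mathcal M$ be the set of KKT multipliers at $x^*$, that is, the pairs $(\lambda,\mu)$ with $\nabla_x\mathcal L(x^*,\lambda,\mu)=0$, $\mu\ge0$, and $\mu^{\mathsf T}x^*=0$. The critical cone is

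$$\mathcal C=\{d: Jd=0,\ \nabla f(x^*)d=0,\ d_i\ge0\text{ for }i\in\mathcal A\}.$$

For any $(\lambda,\mu)\in\mathcal M$, the condition $\nabla f(x^*)d=0$ in this definition can be replaced by "$d_i=0$ whenever $\mu_i>0$." A multiplier satisfies the second-order sufficient condition (SOSC) if $d^{\mathsf T}\nabla_x^2\mathcal L(x^*,\lambda,\mu)d>0$ for all nonzero $d\in\mathcal C$.

Hager and Mico-Umutesi [9] study the residuals

$$E_0(x,\lambda,\mu)^2=\|\nabla_x\mathcal L(x,\lambda,\mu)\|^2+\|h(x)\|^2+(\mu^{\mathsf T}x)^2,\qquad x\ge0,\ \mu\ge0,$$

$$E_1(x,\lambda,\mu)^2=\|\nabla_x\mathcal L(x,\lambda,\mu)\|^2+\|h(x)\|^2+\|\Phi(x,\mu)\|^2,$$

where $\Phi_i(x,\mu)=\min\{x_i,\mu_i\}$. They prove error bounds, without a constraint qualification, when $(\lambda,\mu)$ is near a multiplier satisfying SOSC (and strict complementarity, in the case of $E_0$). For unknown multipliers they propose

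$$E_0(x)=\inf_{\lambda,\ \mu\ge0}E_0(x,\lambda,\mu),\qquad E_1(x)=\inf_{\lambda,\ \mu}E_1(x,\lambda,\mu).$$

Their theorems do not cover these quantities, since the minimizing multipliers need not be near the given one, or even bounded. We call a function $E$ *reliable* at $x^*$ if there is a constant $c$ such that

$$\|x-x^*\|\le cE(x)\quad\text{for all }x\ge0\text{ near }x^*.\tag{1.2}$$

When $\mathcal M\ne\emptyset$, the reverse estimate $E_j(x)=O(\|x-x^*\|)$ is obtained by inserting a fixed multiplier.

The answer to our question involves four conditions:

- **C1.** The rank of $\nabla h(x)$ is constant for $x$ near $x^*$.
- **C2.** There exists $p$ with $Jp=0$ and $p_i>0$ for all $i\in\mathcal A$.
- **C3.** $\mathcal M$ is nonempty, and each of its elements satisfies SOSC.
- **C4.** Some $(\lambda,\mu)\in\mathcal M$ has $\mu_i>0$ for all $i\in\mathcal A$.

We also use a normalization:

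- **N.** For each $i\in\mathcal A$, there are feasible points arbitrarily close to $x^*$ with $x_i>0$.

If N fails, then some variables vanish on the whole feasible set near $x^*$. Deleting them gives a locally equivalent problem that satisfies N, although with different residuals.

Suppose that $f$ is $C^3$, $h$ is real analytic, and N holds. We prove in Theorem 4.1 that *$E_1$ is reliable if and only if C1–C3 hold, and $E_0$ is reliable if and only if C1–C4 hold.* There is also a gap: an estimator that is not reliable is $O(\|x-x^*\|^2)$ along some sequence.

The main point is the necessity of C1 and C2. Together they say that the Mangasarian–Fromovitz constraint qualification (MFCQ) [14] holds after deleting equations that are functions of the others, and they imply the relaxed constant positive linear dependence condition of Andreani et al. [2]. Thus an error bound for a single objective function, at a single minimizer, forces the Jacobian to have constant rank on a full neighborhood.

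The bounds in [9] are derived from Hager and Gowda [8]; see also Facchinei, Fischer, and Kanzow [4]. Near a given multiplier, such bounds are characterized by noncriticality of that multiplier [11], and Liu and Pan [13] treat conic extensions. Without localization of the multiplier, an error bound for $E_1$ amounts to isolated calmness of the stationary points under canonical perturbations (see Sect. 4). Robinson [17] proves this stability under MFCQ and C3, and Klatte and Kummer [12] characterize it under MFCQ. Oberlin and Wright [16] use a minimized residual for active set identification under MFCQ and a second-order condition on all multipliers. Gfrerer and Klatte [5] give sufficient conditions for Hölder stability when MFCQ may fail. Necessary conditions for isolated calmness appear in [3, 6], with regularity assumptions on the constraints or the solution map. In contrast, we derive the constraint qualification from the error bound.

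Since minimizing the residual loses the freedom from constraint qualifications enjoyed in [9], we also give an estimator $E_2$ that recovers it. If just one multiplier satisfies SOSC, then $E_2(x)$ lies between two positive multiples of $\|x-x^*\|$ for $x\ge0$ near $x^*$. It is computed from first derivatives at $x$, by convex quadratic programming and a singular value decomposition. For $C^2$ data it requires an upper bound on the norm of some multiplier, and for analytic data it requires no such information. Thresholds for active constraints come from [4], and singular values are used to detect degeneracy by Izmailov and Solodov [10]. Both start from a primal-dual approximation, which $E_2$ does not need.

Section 2 shows how an error bound restricts the level sets of $h$, and Sect. 3 deduces C1 and C2. The characterization is completed in Sect. 4. Section 5 treats bounds of lower order, Sect. 6 develops $E_2$, and Sect. 7 gives examples, including ones showing that the hypotheses are needed.

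**Notation** Gradients are row vectors, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$th coordinate vector. The index $j$ in $E_j$ is $0$ or $1$. The $i$th component of $x_k$ is $x_{ki}$. For a sequence $x_k\to x^*$ with $x_k\neq x^*$, we write $t_k=\|x_k-x^*\|$. A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

## 2 A stability result for level sets

We use the following part of Theorem 3.1 in [9].

**Theorem 2.1** [9] *If $(\bar\lambda,\bar\mu)\in\mathcal M$ satisfies SOSC, then there is a constant $c$ such that $\|x-x^*\|\le cE_1(x,\lambda,\mu)$ for all $(x,\lambda,\mu)$ near $(x^*,\bar\lambda,\bar\mu)$.*

Our necessary conditions rest on the next observation: if the minimized residual controls the error, then each nearby level set of $h$ passes close to $x^*$. The penalty device in the proof is classical [1, 15].

**Proposition 2.2** *Suppose that for some modulus $\omega$,*

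$$\|x-x^*\|\le\omega(E_j(x))\quad\text{for all }x\ge0\text{ near }x^*.\tag{2.1}$$

*Then for each $z\ge0$ sufficiently close to $x^*$, there exists $x\ge0$ with*

$$h(x)=h(z),\qquad f(x)\le f(z),\qquad \|x-x^*\|\le\omega(\|h(z)\|).$$

*Proof* Let $B$ be a closed ball centered at $x^*$, small enough that (2.1) holds on $K=B\cap\{x\ge0\}$ and $x^*$ minimizes $f$ over the feasible points in $K$. Given $\theta\ge0$ and $\bar x, z\in K$, let $y_k$ minimize

$$P_k(x)=f(x)+\theta\|x-\bar x\|^2+k\|h(x)-h(z)\|^2$$

over $K$. If $y_k$ is interior to $B$, then $\mu=\nabla P_k(y_k)^{\mathsf T}$ satisfies $\mu\ge0$ and $\mu^{\mathsf T}y_k=0$. With this $\mu$ and $\lambda=2k(h(y_k)-h(z))$, we obtain

$$E_j(y_k)\le\|h(y_k)\|+2\theta\|y_k-\bar x\|.\tag{2.2}$$

We first show that $x^*$ is a strict local minimizer. Let $\bar x$ be a feasible point interior to $B$ with $f(\bar x)=f(x^*)$, and take $\theta=1$ and $z=\bar x$. Since $P_k(y_k)\le f(x^*)$, every limit point $y$ of $y_k$ is feasible and satisfies $f(y)+\|y-\bar x\|^2\le f(x^*)$. Hence $y_k\to\bar x$. By (2.2), $E_j(y_k)\to0$, and (2.1) gives $\bar x=x^*$.

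After halving the radius of $B$, compactness yields $\delta>0$ such that

$$\max\{f(x)-f(x^*),\ \|h(x)\|\}\ge\delta\quad\text{for }x\in K\cap\partial B.$$

Now let $z\in K$ satisfy $f(z)-f(x^*)<\delta$ and $\|h(z)\|<\delta$, and take $\theta=0$. Since $P_k(y_k)\le f(z)$, any limit point $x$ of $y_k$ has $h(x)=h(z)$ and $f(x)\le f(z)$. In particular, $x\notin\partial B$. Along the corresponding subsequence, (2.1) and (2.2) eventually give $\|y_k-x^*\|\le\omega(\|h(y_k)\|)$. Passing to the limit completes the proof. □

We will derive C1–C4 from a property that is weaker than reliability:

- **Q.** For every $\epsilon>0$, we have $\|x-x^*\|^2\le\epsilon E_j(x)$ for all $x\ge0$ in some neighborhood of $x^*$.

Property Q fails exactly when $E_j(x_k)=O(t_k^2)$ for some sequence $x_k\ge0$ with $x^*\neq x_k\to x^*$. If Q holds, then Proposition 2.2 applies with $\omega(s)=\sqrt{\epsilon s}$. Thus, for each $\epsilon>0$ and each $z\ge0$ sufficiently near $x^*$, there exists $x\ge0$ with

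$$h(x)=h(z),\qquad f(x)\le f(z),\qquad\|x-x^*\|^2\le\epsilon\|h(z)\|.\tag{2.3}$$

We also record a simple compactness fact.

**Proposition 2.3** *Suppose that $x_k\ge0$, $x^*\ne x_k\to x^*$, $\mu_k\ge0$, $\lambda_k$ is bounded, and $E_0(x_k,\lambda_k,\mu_k)=o(t_k)$. Then, along a subsequence, $(\lambda_k,\mu_k)\to(\bar\lambda,\bar\mu)\in\mathcal M$ and $(x_k-x^*)/t_k\to d\in\mathcal C$, where $\|d\|=1$.*

*Proof* Since $\nabla_x\mathcal L(x_k,\lambda_k,\mu_k)\to0$, the $\mu_k$ are bounded. We can therefore extract limits, and $(\bar\lambda,\bar\mu)\in\mathcal M$ by continuity. From $h(x_k)=o(t_k)$ and $x_k\ge0$, we get $Jd=0$ and $d_i\ge0$ for $i\in\mathcal A$. If $\bar\mu_i>0$, then $\mu_{ki}x_{ki}=o(t_k)$ implies $d_i=0$. □

## 3 Constraint qualifications implied by an error bound

We first show that Q and N imply C2. If C2 fails, then Motzkin's theorem of the alternative provides $\lambda$ and a nonzero $\mu\ge0$, with $\mu_i=0$ for $i\notin\mathcal A$, such that $J^{\mathsf T}\lambda=\mu$. Put $\phi=\lambda^{\mathsf T}h$. By Taylor's theorem, there is a constant $\kappa$ such that

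$$\phi(x)\ge\mu^{\mathsf T}x-\kappa\|x-x^*\|^2\ge-\kappa\|x-x^*\|^2$$

for $x\ge0$ near $x^*$. Since $\phi$ is constant on each level set of $h$, it follows from (2.3) that for any $\epsilon>0$,

$$\phi(z)\ge-\kappa\epsilon\|h(z)\|\quad\text{for all }z\ge0\text{ near }x^*.\tag{3.1}$$

Choose $i$ with $\mu_i>0$. By N, there are feasible points $y$ arbitrarily near $x^*$ with $y_i>0$. Insert $z=y-te_i$ in (3.1), divide by $t$, and let $t\downarrow0$ to obtain

$$\nabla\phi(y)e_i\le\kappa\epsilon\|\nabla h(y)e_i\|.$$

Letting $y\to x^*$ gives $\mu_i\le\kappa\epsilon\|Je_i\|$. This is impossible for small $\epsilon$, so C2 holds.

To study the rank, we introduce local coordinates. Let $r$ be the rank of $J$. If $r=n$, then C1 is automatic, so we may assume in proving C1 that $r<n$. Multiplication of $h$ by an orthogonal matrix changes neither $E_j(x)$ nor any of our conditions. Hence we may write $h=(a,b)$, where $\nabla a(x^*)$ has $r$ independent rows and $\nabla b(x^*)=0$.

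Let the columns of $Z$ be an orthonormal basis for the null space of $J$. The map

$$x\mapsto(v,w)=\big(Z^{\mathsf T}(x-x^*),\,a(x)\big)$$

has a local inverse $X(v,w)$, defined on a product of open balls centered at the origin, and $X$ is analytic when $h$ is. With $g(v,w)=b(X(v,w))$, we have

$$h(X(v,w))=(w,\,g(v,w)).$$

The rank of $\nabla h$ is $r$ plus the rank of $\nabla_vg$. Consequently,

$$\text{C1 holds if and only if }g(v,w)=g(0,w)\text{ for }(v,w)\text{ near the origin}.\tag{3.2}$$

Since $\nabla_vX(0,0)=Z$, the vector $p$ in C2 satisfies $X(sZ^{\mathsf T}p,0)=x^*+sp+o(s)$. This point has positive components for small $s>0$. Therefore, under C2, the open set

$$W=\{v:X(v,0)>0\}$$

meets every neighborhood of the origin.

**Proposition 3.1** *Suppose that $h$ is analytic, C2 holds, and $g(v,0)=0$ for all $v$ near $0$. If (2.1) holds for some modulus $\omega$, then C1 holds.*

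*Proof* Fix $w\in\mathbb R^r$ and define

$$D(v,t)=g(v,tw)-g(0,tw),\qquad D_q(v)=\frac1{q!}\,\frac{\partial^qD}{\partial t^q}(v,0).$$

Each $D_q$ is analytic on a ball, and $D_q(0)=0$. We show by induction that every $D_q$ vanishes identically. This holds for $q=0$ by assumption. If $D_0,\dots,D_{q-1}$ vanish, then

$$D(v,t)=t^q\big(D_q(v)+O(t)\big),\tag{3.3}$$

locally uniformly in $v$.

Take $v\in W$ close enough to $0$ that Proposition 2.2 applies to all nonnegative points near $X(v,0)$. For small $t>0$, the point $z_t=X(v,tw)$ is positive, and $h(z_t)\to(0,g(v,0))=0$ as $t\downarrow 0$. Proposition 2.2 supplies points $x_t\to x^*$ with $h(x_t)=h(z_t)$. The equation $a(x_t)=a(z_t)$ shows that $x_t=X(v_t,tw)$, where $v_t\to0$. The equation $b(x_t)=b(z_t)$ then becomes

$$D(v_t,t)=D(v,t).$$

Divide by $t^q$ and use (3.3) to obtain $D_q(v)=D_q(0)=0$. Thus $D_q$ vanishes on a nonempty open set, and by analyticity it vanishes identically. This completes the induction.

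Since $D$ is analytic in $t$, it is zero. As $w$ was arbitrary, (3.2) gives C1. □

It remains to verify that $g(\cdot,0)=0$ when $h$ is analytic and Q and C2 hold. Since $b$ and $\nabla b$ vanish at $x^*$, there is $\kappa>0$ with $\|b(x)\|\le\kappa\|x-x^*\|^2$ near $x^*$. Fix $\epsilon<1/\kappa$, and apply (2.3) to $z=X(v,0)$ for small $v\in W$. The resulting point has $a(x)=0$, so

$$\|x-x^*\|^2\le\epsilon\|b(x)\|\le\epsilon\kappa\|x-x^*\|^2.$$

Hence $x=x^*$, and $g(v,0)=b(z)=b(x^*)=0$. The analytic function $g(\cdot,0)$ vanishes on a nonempty open set, and therefore everywhere. Together with Proposition 3.1, this proves the following:

**Theorem 3.2** *If $h$ is real analytic near the local minimizer $x^*$, N holds, and either $E_0$ or $E_1$ has property Q, then C1 and C2 hold.*

## 4 Error associated with the minimized $E_0$ and $E_1$

Assume in this section that C1 and C2 hold. By (3.2), $b(x)=g(0,a(x))$, so the feasible set is locally $\{x\ge0:a(x)=0\}$. This system satisfies MFCQ, and hence $\mathcal M\ne\emptyset$. We also have a boundedness property:

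> *Bounded Multiplier Property.* If $x_k\to x^*$ and $E_j(x_k,\lambda_k,\mu_k)\to0$, then for large $k$ the $\lambda_k$ can be changed, without changing the residuals, so that $(\lambda_k,\mu_k)$ is bounded.

Indeed, by C1 the rows of $\nabla a(x_k)$ span the row space of $\nabla h(x_k)$, so we can take $\lambda_k=(\lambda_k',0)$. For either residual, $\liminf\mu_{ki}\ge0$ for all $i$, and $\mu_{ki}\to0$ for $i\notin\mathcal A$. If $(\lambda'_k,\mu_k)$ were unbounded, then normalizing and passing to a limit would give $(\lambda',\mu)\ne0$ with

$$\nabla a(x^*)^{\mathsf T}\lambda'=\mu,\qquad\mu\ge0,\qquad\mu_i=0\text{ for }i\notin\mathcal A.$$

Taking the inner product with $p$ yields $\mu=0$, and then $\lambda'=0$, a contradiction.

We begin with sufficiency, where the argument is the familiar one for MFCQ. Suppose that C3 holds and $E_1(x_k,\lambda_k,\mu_k)=o(t_k)$ for a sequence $x^*\ne x_k\to x^*$. By the Bounded Multiplier Property, we may assume that the multipliers converge to an element of $\mathcal M$. This element satisfies SOSC, which contradicts Theorem 2.1. Hence $E_1$ is reliable. The condition $x_k\ge0$ was not needed here.

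Suppose next that C3 and C4 hold, and $E_0(x_k,\lambda_k,\mu_k)=o(t_k)$. We may take the multipliers to be bounded. By Proposition 2.3, along a subsequence, $(x_k-x^*)/t_k\to d\in\mathcal C$. By C4, $d_i=0$ for $i\in\mathcal A$, so $x_{ki}=o(t_k)$ for these indices. For $i\notin\mathcal A$, the relation $\mu_{ki}x_{ki}=o(t_k)$ gives $\mu_{ki}=o(t_k)$. Thus $E_1(x_k,\lambda_k,\mu_k)=o(t_k)$, which was just excluded. Hence $E_0$ is reliable.

For necessity, assume that $f$ and $h$ are $C^3$ and that $E_j$ has property Q. Fix any $(\lambda,\mu)\in\mathcal M$, and put $H=\nabla_x^2\mathcal L(x^*,\lambda,\mu)$. Given $d\in\mathcal C$ and small $t>0$, the point $z=x^*+td$ satisfies $z\ge0$, $\mu^{\mathsf T}z=0$, and $h(z)=O(t^2)$. If $x$ is the point in (2.3), then

$$\mathcal L(z,\lambda,\mu)=f(z)+\lambda^{\mathsf T}h(z)\ge f(x)+\lambda^{\mathsf T}h(x)\ge\mathcal L(x,\lambda,\mu)\ge f(x^*)-\kappa\epsilon t^2.$$

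The last inequality follows from Taylor's theorem and (2.3), with $\kappa$ independent of $\epsilon$ and $t$. Letting $t\downarrow0$ and then $\epsilon\downarrow0$, we find that

$$d^{\mathsf T}Hd\ge0\quad\text{for all }d\in\mathcal C.\tag{4.1}$$

We now use a variant of the usual construction at a critical multiplier [11]. Suppose that a nonzero $d\in\mathcal C$ satisfies

$$(Hd)^{\mathsf T}d'\ge0\quad\text{for all }d'\in\mathcal C.\tag{4.2}$$

By Farkas' lemma, $Hd+J^{\mathsf T}\xi-\eta=0$ for some $\xi$ and $\eta$, where $\eta_i=0$ for $i\notin\mathcal A$ and $\eta_i\ge0$ whenever $\mu_i=0$. For small $t>0$, define

$$(x_t,\lambda_t,\mu_t)=(x^*+td,\ \lambda+t\xi,\ \mu+t\eta).$$

Then $x_t\ge0$, $\mu_t\ge0$, and

$$\nabla_x\mathcal L(x_t,\lambda_t,\mu_t)=O(t^2),\qquad h(x_t)=O(t^2),\qquad\mu_t^{\mathsf T}x_t=t^2\eta^{\mathsf T}d=t^2d^{\mathsf T}Hd.$$

Consequently, $E_0(x_t)=O(t^2)$. If $d^{\mathsf T}Hd=0$, then $\Phi(x_t,\mu_t)=0$, and we also have $E_1(x_t)=O(t^2)$. We apply this in two cases.

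*Case 1: $(\lambda,\mu)$ violates SOSC.* By (4.1), there is a nonzero $d\in\mathcal C$ with $d^{\mathsf T}Hd=0$. It minimizes the quadratic form over the convex cone $\mathcal C$, so (4.2) holds. Both estimators then violate Q. Therefore Q implies C3.

*Case 2: C3 holds and C4 fails.* The linear program

$$\min\{\nabla f(x^*)d:Jd=0,\ d_i\ge0\text{ for }i\in\mathcal A\}$$

has solution set $\mathcal C$ and multiplier set $\mathcal M$. By the Goldman–Tucker theorem [7], it has a primal-dual solution in which, for each $i\in\mathcal A$, either the variable or its multiplier is positive. Since C4 fails, the set $\{d\in\mathcal C:d_i\ge1\}$ is nonempty for some $i\in\mathcal A$. By C3, $d^{\mathsf T}Hd$ attains its minimum on this set. The set is invariant under addition of elements of $\mathcal C$, so the minimizer satisfies (4.2). Hence $E_0$ violates Q.

Reliability implies Q. Combining this section with Theorem 3.2, we arrive at our main result:

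**Theorem 4.1** *Let $x^*$ be a local minimizer of (1.1). Suppose that $f$ is $C^3$ and $h$ is real analytic near $x^*$, and that N holds.*

(a) *$E_1$ is reliable at $x^*$ if and only if C1, C2, and C3 hold.*

(b) *$E_0$ is reliable at $x^*$ if and only if C1, C2, C3, and C4 hold.*

(c) *If $E_j$ is not reliable at $x^*$, then there are points $x_k\ge0$ with $x^*\neq x_k\to x^*$ and $E_j(x_k)=O(\|x_k-x^*\|^2)$.*

*The sufficiency in* (a) *and* (b) *requires only that $f$ and $h$ be $C^2$.*

This theorem can be read as a stability result. Let $S(u,y,l)$ be the set of KKT points of

$$\min\{f(x)-u^{\mathsf T}x:h(x)=y,\ x\ge l\}.$$

The map $S$ is *isolated calm* at $x^*$ if $\|x-x^*\|\le c\|(u,y,l)\|$ for all small $(u,y,l)$ and all $x\in S(u,y,l)$ near $x^*$.

If $x\in S(u,y,l)$, then its multipliers show that $E_1(x)\le\|(u,y,l)\|$. Conversely, given $(x,\lambda,\mu)$, take

$$l=\Phi(x,\mu),\qquad y=h(x),\qquad u=\nabla_x\mathcal L(x,\lambda,\mu)^{\mathsf T}+l.$$

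Then $x\in S(u,y,l)$ with multiplier $(\lambda,\mu-l)$, and $\|(u,y,l)\|\le2E_1(x,\lambda,\mu)$. Since the sufficiency proof for $E_1$ placed no sign restriction on $x$, we conclude:

**Corollary 4.2** *Under the assumptions of Theorem 4.1, $S$ is isolated calm at $x^*$ if and only if C1, C2, and C3 hold.*

## 5 Error bounds of lower order

Theorem 4.2 of [9] bounds the squared error by $E_0$ near a multiplier satisfying SOSC. We next show that this bound holds on any bounded set of multipliers, even if the set contains critical ones. For $R\ge0$ and $x\ge0$, define

$$\rho_R(x)=\min\{E_0(x,\lambda,\mu):\|\lambda\|_\infty\le R,\ \mu\ge0\}.$$

Its square is the optimal value of a convex quadratic program.

**Proposition 5.1** *If some $(\lambda^*,\mu^*)\in\mathcal M$ satisfies SOSC, then for each $R$ there is a constant $c$ such that $\|x-x^*\|^2\le c\rho_R(x)$ for all $x\ge0$ near $x^*$.*

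*Proof* Otherwise, there is a sequence as in Proposition 2.3 with $E_0(x_k,\lambda_k,\mu_k)=o(t_k^2)$. Pass to the subsequence given there. Let $\bar H$ and $H^*$ be the Hessians of the Lagrangian at $x^*$ for $(\bar\lambda,\bar\mu)$ and $(\lambda^*,\mu^*)$, respectively.

Since $\mu_{ki}x_{ki}=o(t_k^2)$ for each $i$, we have $\bar\mu^{\mathsf T}x_k=o(t_k^2)$. Also $h(x_k)=o(t_k^2)$ and $(\mu^*)^{\mathsf T}x_k\ge0$. Therefore,

$$\mathcal L(x_k,\bar\lambda,\bar\mu)\ge\mathcal L(x_k,\lambda^*,\mu^*)+o(t_k^2).$$

Expanding both sides about $x^*$ gives $d^{\mathsf T}\bar Hd\ge d^{\mathsf T}H^*d>0$.

On the other hand, $\nabla f(x^*)d=0$ and $Jd=0$, so

$$\nabla_x\mathcal L(x_k,\lambda_k,\mu_k)d=t_kd^{\mathsf T}\bar Hd-\mu_k^{\mathsf T}d+o(t_k).$$

If $d_i\ne0$, then $x_{ki}\ge|d_i|t_k/2$ for large $k$, and hence $\mu_{ki}=o(t_k)$. Thus $\mu_k^{\mathsf T}d=o(t_k)$. The left side is also $o(t_k)$, which forces $d^{\mathsf T}\bar Hd=0$, a contradiction. □

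Suppose that C1 and C2 hold and that some multiplier satisfies SOSC. The Bounded Multiplier Property and Proposition 5.1 exclude a sequence with $E_0(x_k)=o(t_k^2)$. They also exclude $E_1(x_k)=o(t_k^2)$ with $x_k\ge0$. To see this, let $\mu^+$ be the positive part of $\mu$. For $x\ge0$,

$$\|\mu-\mu^+\|\le\|\Phi(x,\mu)\|,\qquad\mu_i^+x_i\le\max\{x_i,\mu_i^+\}\,|\Phi_i(x,\mu)|,$$

so $E_0(x,\lambda,\mu^+)\le cE_1(x,\lambda,\mu)$ on bounded sets. Hence both estimators bound the squared error.

Now suppose instead that $h$ is analytic, C2 holds, and Abadie's constraint qualification holds. That is, the tangent cone to the feasible set at $x^*$ equals $\{d:Jd=0,\ d_i\ge0\text{ for }i\in\mathcal A\}$. We claim that $g(\cdot,0)=0$.

If not, let $G$ be the lowest-order nonzero homogeneous part of $g(\cdot,0)$. Feasible points near $x^*$ have the form $X(v,0)$ with $g(v,0)=0$, so $G(Z^{\mathsf T}d)=0$ for every tangent vector $d$. Hence the polynomial $G$ vanishes on the open set $\{v:(Zv)_i>0\text{ for }i\in\mathcal A\}$, which is nonempty by C2. This is a contradiction.

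Proposition 3.1 now shows that a bound with *any* modulus implies C1. With the results of Sect. 4, which did not use N once C1 and C2 were known, we obtain a trichotomy:

**Theorem 5.2** *Suppose that $f$ is $C^3$ and $h$ is real analytic near $x^*$, that C2 and Abadie's constraint qualification hold, and that some multiplier satisfies SOSC. For each $j\in\{0,1\}$, exactly one of the following occurs:*

(a) *C1 and C3 hold, as does C4 if $j=0$. Then $E_j$ is reliable.*

(b) *C1 holds, but* (a) *does not. Then $\|x-x^*\|\le c\sqrt{E_j(x)}$ for $x\ge0$ near $x^*$, and the exponent $1/2$ cannot be increased.*

(c) *C1 fails. Then (2.1) holds for no modulus $\omega$.*

## 6 An estimator that needs no constraint qualification

Throughout this section, some $(\lambda^*,\mu^*)\in\mathcal M$ satisfies SOSC. Suppose that we have a rough estimate $\rho$, meaning that

$$c^{-1}\|x-x^*\|^2\le\rho(x)\le c\|x-x^*\|\quad\text{for }x\ge0\text{ near }x^*.\tag{6.1}$$

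Define a threshold and an index set by

$$\tau(x)=\rho(x)^{1/3},\qquad\mathcal I(x)=\{i:x_i\le\tau(x)\}.$$

Let $M(x)$ be obtained from the $(m+1)\times n$ matrix $\begin{bmatrix}\nabla f(x)\\ \nabla h(x)\end{bmatrix}$ by deleting the columns in $\mathcal I(x)$, and let $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ be its singular values. The new estimator is

$$E_2(x)^2=\|h(x)\|^2+\sum_{i\in\mathcal I(x)}x_i^2+\sum_{\sigma_i(x)\le\tau(x)}\sigma_i(x)^2.\tag{6.2}$$

The minimized residual only tests whether $\nabla f$ is nearly a combination of the active constraint gradients. The last sum in (6.2) measures all the near dependencies among these vectors.

At $x^*$, we have $\tau=0$, $\mathcal I=\mathcal A$, and $E_2=0$. As $x\to x^*$ with $x\neq x^*$, (6.1) implies that $\tau(x)\to0$ and $\tau(x)/\|x-x^*\|\to\infty$. Hence $\mathcal I(x)=\mathcal A$ near $x^*$. Let $s$ be the rank of $M(x^*)$. Singular values are Lipschitz functions of the matrix, so near $x^*$ those not exceeding $\tau(x)$ are exactly the $\sigma_i(x)$ with $i>s$. Each of them is $O(\|x-x^*\|)$, and therefore $E_2(x)=O(\|x-x^*\|)$.

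For the opposite inequality, suppose that $E_2(x_k)=o(t_k)$ and $(x_k-x^*)/t_k\to d$. The first two terms in (6.2) give $Jd=0$ and $d_i=0$ for $i\in\mathcal A$. Thus $d$ is a unit vector in $\mathcal C$. Let $\tilde d$ consist of the components of $d$ outside $\mathcal A$, and put $u=(1,\lambda^*)$. Then

$$u^{\mathsf T}M(x^*)=0,\qquad M(x^*)\tilde d=0.$$

Let $M_k$ be the matrix obtained from $M(x_k)$ by setting all but the $s$ largest singular values to zero. Its pseudoinverse $M_k^\dagger$ is bounded, and

$$M_k-M(x_k)=o(t_k),\qquad M_k-M(x^*)=O(t_k).$$

It follows that

$$u^{\mathsf T}M_k\tilde d=(u^{\mathsf T}M_k)\,M_k^\dagger\,(M_k\tilde d)=O(t_k^2),$$

and so $u^{\mathsf T}M(x_k)\tilde d=o(t_k)$. However,

$$u^{\mathsf T}M(x_k)\tilde d=\nabla_x\mathcal L(x_k,\lambda^*,\mu^*)d=t_k\,d^{\mathsf T}\nabla_x^2\mathcal L(x^*,\lambda^*,\mu^*)d+o(t_k).$$

This contradicts SOSC. Hence $E_2$ is reliable.

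It remains to construct $\rho$. If $R\ge\|\lambda\|_\infty$ for some $(\lambda,\mu)\in\mathcal M$, then $\rho_R$ satisfies (6.1). The lower bound is Proposition 5.1, and the upper bound follows by inserting that multiplier.

For analytic $f$ and $h$, the parameter $R$ can be eliminated. Define

$$\rho_*(x)=\min\{k!\,\rho_{2^k}(x):k=0,1,2,\dots\}.\tag{6.3}$$

If $(\hat\lambda,\hat\mu)$ solves the quadratic program defining $E_0(x)$, then $\rho_R(x)=E_0(x)$ for $R\ge\|\hat\lambda\|_\infty$. Hence the minimum in (6.3) is found with $O(\log(2+\|\hat\lambda\|_\infty))$ convex quadratic programs. The upper bound in (6.1) follows from any fixed, sufficiently large $k$.

For the lower bound, we use three properties of the o-minimal structure $\mathbb R_{\rm an}$, which contains the polynomials and the analytic functions restricted to compact cubes [18]:

- Sets and functions built from these by first-order formulas, including projections and suprema, are definable.
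- A point in the closure of a definable set is the limit of a $C^1$ curve in that set.
- A definable real function on $[1,\infty)$ is eventually bounded in magnitude by a power of its argument.

We claim that $x^*$ is an isolated KKT point. Otherwise there is a $C^1$ curve of KKT points $x(t)\ne x^*$, $0<t<\delta$, with $x(t)\to x^*$ as $t\downarrow0$. For a given $t$, let $(\lambda,\mu)$ be a multiplier at $x(t)$. Since $h$ vanishes along the curve,

$$\frac{d}{dt}f(x(t))=\mu^{\mathsf T}x'(t).$$

If $\mu_i>0$, then the nonnegative function $x_i(\cdot)$ vanishes at $t$, so $x_i'(t)=0$. Thus $f(x(t))=f(x^*)$ for all $t$. This is impossible, since SOSC makes $x^*$ a strict local minimizer.

Let $K$ be the nonnegative part of a small closed cube centered at $x^*$ that contains no other KKT point, and define

$$\gamma(R)=\sup\left\{\frac{\|x-x^*\|^2}{\rho_R(x)}:x\in K,\ x\ne x^*\right\},\qquad R\ge1.$$

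The quotient is bounded near $x^*$ by Proposition 5.1. On the rest of $K$, $\rho_R$ is bounded away from zero, since otherwise compactness would produce another KKT point. Hence $\gamma$ is finite. It is also nondecreasing and definable, so $\gamma(R)\le cR^q$ for some $c$ and $q$ and all $R\ge1$. For $x\in K$, we obtain

$$\rho_*(x)\ge c^{-1}\Big(\min_{k\ge0}\,k!\,2^{-qk}\Big)\|x-x^*\|^2,$$

and the minimum is positive. We have established the following:

**Theorem 6.1** *Suppose that some multiplier at $x^*$ satisfies SOSC, and that one of the following holds:*

(a) *$f$ and $h$ are $C^2$ near $x^*$, and $\rho=\rho_R$, where $R\ge\|\lambda\|_\infty$ for some $(\lambda,\mu)\in\mathcal M$;*

(b) *$f$ and $h$ are real analytic near $x^*$, and $\rho=\rho_*$.*

*Then there is a constant $c$ such that for all $x\ge0$ near $x^*$, we have $\mathcal I(x)=\mathcal A$ and*

$$c^{-1}\|x-x^*\|\le E_2(x)\le c\|x-x^*\|.$$

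## 7 Examples

We write $v=x_1-1$ and, when needed, $w=x_2-1$. The point $x^*$ corresponds to $v=w=0$, with any further variables equal to zero. The bounds on $x_1$ and $x_2$ are then inactive. Near $x^*$, their multipliers have magnitude at most twice the residual whenever the residual is less than $1/2$, so they affect only the constants.

**Failure of constant rank.** Consider

$$\min\{\tfrac12v^2:w=0,\ vw=0\}.$$

The feasible set is locally a line, Abadie's qualification holds, and C2–C4 hold. For $w\ne0$, the constraint Jacobian is nonsingular, so

$$E_0(x)=E_1(x)=|w|\sqrt{1+v^2}.$$

Both estimators tend to zero as $w\to0$ with $v$ fixed, in agreement with Theorem 5.2(c). In contrast, near $x^*$,

$$M(x)=\begin{bmatrix}v&0\\0&1\\w&v\end{bmatrix},\qquad E_2(x)^2=v^2+2w^2+O(v^2w^2).$$

**One bad multiplier.** Consider

$$\min\{s_1:s_1-s_2-v^2=0,\ s_1,s_2\ge0\}.$$

Here MFCQ holds, and the multipliers for the equation fill the interval $[-1,0]$. The multiplier $\lambda=-1/2$ satisfies SOSC and strict complementarity, so the primal-dual bounds of [9] apply near it. But $\lambda=0$ gives $E_j(x)\le v^2$ when $s_1=s_2=0$. This is case (b) of Theorem 5.2.

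**The roles of C2 and N.** The problem

$$\min\{\tfrac12v^2:s-v^4=0,\ s\ge0\}$$

satisfies N, C1, C3, and C4, but not C2. At $s=0$ and $v\neq0$, giving both constraints the multiplier $1/(4v^2)$ shows that $E_j(x)\le v^4$.

Now change the equation to $s+v^4=0$. Both C2 and N fail. If the residual is less than $1/2$, then $\lambda\ge-1$, so $|v+4\lambda v^3|\ge|v|/2$ near $x^*$. Also $0\le s\le|h(x)|$. Hence both estimators are reliable, and N cannot be omitted from Theorem 4.1.

**Analyticity is needed.** Let $\beta$ be a nonzero $C^\infty$ function supported in $[-1,1]$. Define $g(v,w)=e^{-1/w^2}\beta(v/w)$ for $w\ne0$ and $g(v,0)=0$, and consider the $C^\infty$ problem

$$\min\{\tfrac12v^2:w=0,\ g(v,w)=0\}.$$

The rank of $\nabla h$ is not constant near $x^*$. If $|v|\le|w|$, then $\|h(x)\|\ge\|x-x^*\|/\sqrt2$. If $|v|>|w|$, then $\nabla g=0$, and no choice of $\lambda$ reduces the derivative $\partial f/\partial v=v$. Hence both estimators are reliable.

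**Minimality is needed.** For $f=vw$ and $h=v^2-w^2$, the point $x^*$ is a KKT point but not a local minimizer, and C1 fails. Nonetheless, both estimators are reliable, because

$$\|\nabla f+\lambda\nabla h\|^2=(1+4\lambda^2)(v^2+w^2).$$

**Smooth problems require prior information.** Following an example of Robinson [17], consider

$$\min\{v^2:e^{-1/v^2}\sin(1/v)=0\},$$

where the constraint function is zero at $v=0$. The origin and each point $v=1/(k\pi)$, $k\ge1$, are local minimizers with a multiplier satisfying SOSC. A function that has the exact order of the error at each of the latter points must vanish at them, and so it cannot be reliable at the origin. Thus Theorem 6.1(b) has no analogue for $C^\infty$ data, whatever formula is used.

## 8 Conclusions

We have characterized the local minimizers at which the minimized residuals $E_0$ and $E_1$ bound the error, for a $C^3$ objective and analytic constraints satisfying the normalization N. Although the primal-dual bounds need no constraint qualification, the minimized bounds force constant rank of the equations and the existence of a Mangasarian–Fromovitz direction. The remaining conditions are second-order sufficiency for all multipliers and, for $E_0$, one strictly complementary multiplier. We have not characterized reliability when N fails. The examples show that the answer is then different.

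The estimator $E_2$ has the exact order of the error under second-order sufficiency for a single multiplier, provided that the data are analytic or a bound on some multiplier is known. This result is local, and the size of the neighborhood depends on the problem, in particular on the smallest positive component of $x^*$ and the smallest positive singular value of $M(x^*)$.

## References

1. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
2. Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: A relaxed constant positive linear dependence constraint qualification and applications. Math. Program. **135**, 255–273 (2012)
3. Benko, M., Gfrerer, H., Outrata, J.V.: Stability analysis for parameterized variational systems with implicit constraints. arXiv:1902.07464
4. Facchinei, F., Fischer, A., Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32 (1998)
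5. Gfrerer, H., Klatte, D.: Lipschitz and Hölder stability of optimization problems and generalized equations. Math. Program. **158**, 35–75 (2016)
6. Gfrerer, H., Mordukhovich, B.S.: Second-order variational analysis of parametric constraint and variational systems. arXiv:1711.07082
7. Goldman, A.J., Tucker, A.W.: Theory of linear programming. In: Linear Inequalities and Related Systems, pp. 53–97. Princeton University Press, Princeton (1956)
8. Hager, W.W., Gowda, M.S.: Stability in the presence of degeneracy and error estimation. Math. Program. **85**, 181–192 (1999)
9. Hager, W.W., Mico-Umutesi, D.: Error estimation in nonlinear optimization. J. Glob. Optim. **59**, 327–341 (2014)
10. Izmailov, A.F., Solodov, M.V.: Newton-type methods for optimization problems without constraint qualifications. SIAM J. Optim. **15**, 210–228 (2004)
11. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)
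12. Klatte, D., Kummer, B.: Nonsmooth Equations in Optimization. Kluwer, Dordrecht (2002)
13. Liu, Y., Pan, S.: Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions. arXiv:1802.01277
14. Mangasarian, O.L., Fromovitz, S.: The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. J. Math. Anal. Appl. **17**, 37–47 (1967)
15. McShane, E.J.: The Lagrange multiplier rule. Amer. Math. Monthly **80**, 922–925 (1973)
16. Oberlin, C., Wright, S.J.: Active set identification in nonlinear programming. SIAM J. Optim. **17**, 577–605 (2006)
17. Robinson, S.M.: Generalized equations and their solutions, part II: applications to nonlinear programming. Math. Program. Stud. **19**, 200–221 (1982)
18. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
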